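# Principal Component Analysis under Additive and Multiplicative Measurement Error: Near-Optimal Rates for Signed Low-Rank Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine, up to one logarithmic factor, how accurately principal component loadings can be recovered under the Rocke–Durbin model, with known small relative error σ and known additive error τ. The error-free p × n matrix has known rank 3 ≤ r ≲ n/log n, and p ≥ n is at most polynomial in n. Its factors have comparable lengths and random directions spread over the whole sphere, so its entries take both signs. Standard principal component analysis behaves as it would under additive error of variance τ² + σ². For the correlation matrix and its loading space, the best attainable effective variance is instead τ² + στ + σ²r/n. For the data matrix itself, a term σ²/r is added. An estimator computed by O(log n) convex minimizations attains these rates, except for a factor log n in the term σ²r/n. Thus, under purely multiplicative error and fixed rank, standardized loadings can be estimated at nearly rate n instead of √n.

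*Key words:* high-dimensional data, loadings, measurement error, minimax rate, multiplicative error, principal component analysis, rigidity

## 1. Introduction

Principal component analysis (PCA) is usually applied to measurements as if they were exact. Hellton & Thoresen (2014) examined the consequences when the errors are additive, holding the error-free data fixed. They found that leading scores are stable, whereas loadings acquire a variance of order 1/n that can obstruct their interpretation. They left open what happens when the error also has a multiplicative part, as in the model of Rocke & Durbin (2001).

Multiplicative error is heteroscedastic, and much is known about PCA with unequal variances. Wentzell *et al.* (1997) weight the entries by inverse variances that are assumed known. Zhang *et al.* (2022) remove the bias caused by unequal variances, and Liu *et al.* (2026) describe this bias through the row variances. Rescalings of rows or columns are studied by Leeb & Romanov (2021), Landa *et al.* (2022), Hong *et al.* (2023) and Zhang & Mondelli (2024). The guarantees in these later works depend on the variance levels of whole rows and columns. In our setting, all these levels are of order σ² + τ².

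In this paper, we show that this order can be far from optimal for signed low-rank data. Entries near zero are almost unaffected by multiplicative error. For the random factors specified in Section 2, and rank at least three, we prove that these entries locally and stably determine the matrix up to a rescaling of rows and columns. This yields an estimator whose squared error for standardized loadings is smaller than that of standard PCA by a factor of up to n/log n. A lower bound shows that at most a factor log n remains to be gained.

The closest earlier result concerns regression. Das *et al.* (2023) obtained the rate 1/n + (r/n)², up to logarithms, for regression on r *observed* Gaussian covariates with purely multiplicative noise, by exploiting the observations of small variance. That corresponds to estimating one row of the matrix when the true scores are given. In PCA both factors are unknown, and the main task is to show that their errors cannot cancel on the precise entries. We also find the interaction term στ and identify standardized loadings as a target for which the 1/n term disappears.

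Injectivity on a tangent space is a standard tool in matrix completion (Candès & Recht, 2009), and its link with rigidity is due to Singer & Cucuringu (2010). Here, however, the informative entries are selected by the unknown matrix itself. Our iteration is of the Gauss–Newton type used, for example, by Zilber & Nadler (2022).

## 2. Principal component analysis with two error components

Let X be a p × n matrix of rank r, with variables in rows and samples in columns. We observe

$$W_{ij}=X_{ij}\xi_{ij}+\tau\varepsilon_{ij},\qquad \xi_{ij}=\exp(\sigma\eta_{ij}-\sigma^2/2),\tag{1}$$

where all η and ε are independent standard normal variables, independent of X. This is the Rocke–Durbin model with the background removed and the multiplier normalized to mean one. Write U = W − X. The numbers r, σ and τ are known.

Fix κ ≥ 2. All constants c, C, and those implicit in ≍, depend only on κ. *With high probability* means with probability at least $1-Cn^{-10}$. We write ‖·‖ for the Euclidean or Frobenius norm and ∘ for the entrywise product.

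**Assumption A.** We have $X_{ij}=\sqrt r\,s_it_j\,a_i^Tb_j$, with unknown fixed scales $s_i,t_j\in[1/\kappa,\kappa]$. The $a_i,b_j$ are independent unit vectors in $\mathbb R^r$. Their densities relative to the uniform distribution are unknown, may differ, and take values in [1/κ, κ].

**Assumption B.** For a sufficiently small constant $c_0$,

$$3\le r\le c_0n/\log n,\qquad 2\le n\le p\le n^\kappa,\qquad 0\le\sigma\le c_0,\qquad 0\le\tau\le1.$$

As in Hellton & Thoresen (2014), the data are not centred, and risks are conditional on X. Let R be the correlation matrix of X, whose entries are the cosines between its rows. The loadings of standardized PCA are the r leading eigenvectors of R. Let P be the projection onto their span. We use the losses

$$L_X=\frac{\|\hat X-X\|^2}{rp},\qquad L_R=\frac n{p^2}\|\hat R-R\|^2,\qquad L_P=\frac n{r^2}\|\hat P-P\|^2.$$

They are scaled to have order τ² under purely additive error, so each risk is an effective error variance.

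An estimate $\hat X$ gives estimates of R and P as follows. Let N replace each row x of a matrix by $x/\max(\|x\|,c_1\sqrt n)$, where $c_1$ is a small constant. Put $R(M)=N(M)N(M)^T$ and $\hat R=R(\hat X)$, and let $\hat P$ project onto the r leading eigenvectors of $\hat R$. *Standard PCA* takes $\hat X$ to be the best rank r approximation of W.

### 2.1. Estimation problem

The estimator uses a small constant $\delta_0$ and large constants $C_0,C_1$. The constant $c_0$ is chosen after these. If $\tau\ge\delta_0\sigma$, we use standard PCA. Otherwise, put

$$\delta=\max\Big(\frac\tau\sigma,\ \frac{C_0r\log n}{n}\Big)\le\delta_0,\qquad \omega(x)=\frac{\delta^2}{x^2+\delta^2}.$$

Weighting an entry by $\omega(W_{ij})$ introduces a selection bias, which we correct through

$$h(x)=\frac{\mathbb E\{\omega(W_{ij})W_{ij}\mid X_{ij}=x\}}{\mathbb E\{\omega(W_{ij})\mid X_{ij}=x\}},\qquad H(x)=\int_0^xh(y)\,dy.$$

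Let $Y_{ij}=e^{-\sigma^2}(W_{ij}^2-\tau^2)$, which is unbiased for $X_{ij}^2$. Let Π be the orthogonal projection onto the space $\mathcal A$ of additive matrices $D_{ij}=d_i+d_j'$. Define

$$\Phi(M)=\sum_{i,j}\omega(W_{ij})\{H(M_{ij})-W_{ij}M_{ij}\}+\frac\delta2\|\Pi(W\circ M-Y)\|^2.\tag{2}$$

The first term fits the precise entries, and the second fixes the row and column scales. Appendix B.3 shows that Φ is strongly convex.

If $P_1,P_2$ project onto the r leading left and right singular vectors of M, let

$$T(M)=\{\Delta:(I-P_1)\Delta(I-P_2)=0\}.$$

Start from $M_0=W$, and repeat the following $\lceil\log_2n\rceil$ times.

1. Minimize Φ over the linear space $T(M_k)$.
2. Project the minimizer onto $\mathcal B=\{M:\|M-W\|_{op}\le C_1\sigma\sqrt p\}$, by clipping the singular values of its difference from W. Call the result $M_{k+1}$.

The *corrected estimator* $\hat X$ is the best rank r approximation of the last iterate.

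Assumptions A and B are in force in all four results below. The first is the rigidity property behind the method.

**Lemma 1 (Rigidity).** *If $\tau<\delta_0\sigma$, then with high probability*

$$\sum_{i,j}\omega(X_{ij})\Delta_{ij}^2+\delta\|\Pi(X\circ\Delta)\|^2\ge c\,\delta\|\Delta\|^2\qquad\text{for all }\Delta\in T(X).\tag{3}$$

Appendix A gives the proof. It also defines a deterministic set $\mathcal X$ of *regular* matrices, through (3) and some elementary bounds. This set has high probability under every distribution satisfying Assumption A. Put

$$\nu=\tau^2+\sigma\tau+\sigma^2\frac rn,\qquad \nu_+=\tau^2+\sigma\tau+\sigma^2\frac{r\log n}{n}.$$

**Theorem 1 (Standard PCA).** *For every $X\in\mathcal X$ and each of the three losses L, standard PCA satisfies* $\mathbb E(L\mid X)\asymp\sigma^2+\tau^2$.

**Theorem 2 (Corrected PCA).** *For every $X\in\mathcal X$, the corrected estimator satisfies*

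$$\mathbb E(L_P\mid X)\le C\nu_+,\qquad \mathbb E(L_R\mid X)\le C\nu_+,\qquad \mathbb E(L_X\mid X)\le C(\nu_++\sigma^2/r).$$

Both theorems are proved in Appendix B.

**Theorem 3 (Lower bound).** *Let $\mathcal X'$ be any set with probability at least 1 − 1/n under every distribution satisfying Assumption A, for example $\mathcal X$. For arbitrary estimators of P, R and X,*

$$\sup_{\mathcal X'}\mathbb E(L_P\mid X)\ge c\nu,\qquad \sup_{\mathcal X'}\mathbb E(L_R\mid X)\ge c\nu,\qquad \sup_{\mathcal X'}\mathbb E(L_X\mid X)\ge c(\nu+\sigma^2/r).$$

Appendix C contains the proof.

*Remark 1.* Theorems 2 and 3 agree up to constants for all three losses when τ ≥ σr(log n)/n. For $L_X$, they also agree for every τ in Assumption B when r² log n ≤ n. In the remaining cases they differ by at most a factor log n.

## 3. Implications

### 3.1. Loadings

There are three regimes. If τ ≳ σ, standard PCA has the optimal order. If σr(log n)/n ≤ τ ≤ σ, the optimal effective variance is στ, the geometric mean of the two variances, and standard PCA loses a factor of order σ/τ. If τ ≤ σr/n, the optimal effective variance is σ²r/n up to the logarithm.

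The upper bound carries over to single components. Suppose a positive eigenvalue of R is separated from all others by at least gp, and let v be its unit eigenvector. The Davis–Kahan inequality (Yu *et al.*, 2015) gives

$$\mathbb E\big(\min_\pm\|\hat v\pm v\|^2\mid X\big)\le\frac{C}{g^2}\Big(\frac{\tau^2+\sigma\tau}{n}+\frac{\sigma^2r\log n}{n^2}\Big).$$

### 3.2. Reconstruction

Let τ = 0 and r² log n ≤ n. The optimal value of $\mathbb E\|\hat X-X\|^2$ is then of order σ²p, whatever the rank, while standard PCA has error of order σ²rp. The leading error comes from the p + n row and column scales, although the matrix has about r(p + n) free parameters. Standardization removes the row scales and averages over the column scales, which explains the faster rate for R.

### 3.3. Positive data

Entries near zero are essential. Fix r, and in Appendix C draw $a_i^0$ and $b_j$ uniformly from one spherical cap of angular radius π/8. For large n, all entries are positive and bounded away from zero. The bound (18) then becomes $C\varrho^2/(\sigma^2+\tau^2)$, and the same argument gives a Bayes risk of at least c(σ² + τ²), with c depending on r.

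## 4. Example – signed responses in two groups of samples

Take r = 3, unit scales and uniform $a_i$. Let the $b_j$ have densities proportional to $\exp(e^Tb)$ in one group and $\exp(-e^Tb)$ in the other, for a unit vector e. Assumption A holds. For fixed small σ > 0 and p as in Assumption B, the theorems give the following orders of $\mathbb E\|\hat P-P\|^2$ on $\mathcal X$.

| Additive error | Standard PCA | Corrected PCA, upper bound | Minimax lower bound |
|---|---|---|---|
| $\tau=\sigma$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| $\tau=\sigma n^{-1/2}$ | $n^{-1}$ | $n^{-3/2}$ | $n^{-3/2}$ |
| $\tau=0$ | $n^{-1}$ | $n^{-2}\log n$ | $n^{-2}$ |

## 5. Discussion

Under Assumptions A and B, additive and multiplicative errors of equal size harm standard PCA to the same order. Most of the effect of the multiplicative part on standardized loadings can be removed, while the effect of the additive part cannot.

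The gain concerns signed measurements with relative error. By Section 3.3, it should not be expected for raw microarray intensities that stay well above background.

Several questions remain. We have not removed the factor log n. The proof does not cover r = 2, where the ratio 3/(r + 1) in (7) equals one. The estimator needs the error law, its tuning constants have not been calibrated numerically, and we claim no optimality for the scores.

## Appendix A. Regular matrices and proof of Lemma 1

We use three published inequalities. Since $p\le n^\kappa$, union bounds over rows and columns affect only constants.

**(T1)** Let G be a sum of independent positive semidefinite d × d matrices of norm at most L, and let 0 < ε < 1 (Tropp, 2015, Theorems 5.1.1 and 7.2.1).

- If $\mathbb EG\succeq mI$, then $\Pr\{\lambda_{\min}(G)\le(1-\epsilon)m\}\le d\,e^{-\epsilon^2m/(2L)}$.
- If $\mathbb EG\preceq mI$ and ε ≥ L/m, then $\Pr\{\lambda_{\max}(G)\ge(1+\epsilon)m\}\le2(1+\operatorname{tr}\mathbb EG/m)\,e^{-\epsilon^2m/(3L)}$.

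The second bound extends to finite-rank operators on a separable Hilbert space by projecting onto increasing subspaces.

**(T2)** Let G be p × n with independent centred entries bounded by b, and with all row and column sums of variances at most s². Then $\Pr(\|G\|_{op}>Cs+t)\le(n+p)e^{-t^2/(Cb^2)}$ (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13).

**(T3)** Independent centred random vectors satisfy $\|\sum G_j\|_{L^k}\le C_k(\sum\|G_j\|_{L^k}^2)^{1/2}$ for k ≥ 2 (Marcinkiewicz–Zygmund). Consequently, an average of at least n independent variables with $L^k$ norms at most $C_k\log^2n$ for all k is within 1 of its mean, except with probability smaller than any power of 1/n.

### A.1. Regular matrices

Write each $D\in\mathcal A$ as $d_i+d_j'$ with $\sum_jd_j'=0$, so that $\|D\|^2=n\|d\|^2+p\|d'\|^2$. Let m(F) be the largest absolute row or column mean of F. Expanding in d and d′ gives

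$$\|F\circ D\|^2\le2m(F\circ F)\|D\|^2,\qquad \|\Pi(F\circ D)\|\le\Big\{m(F)+\frac{\|F\|_{op}}{\sqrt{np}}\Big\}\|D\|.\tag{4}$$

By duality, the first inequality also gives $\|\Pi(F\circ M)\|^2\le2m(F\circ F)\|M\|^2$ for every M.

Let Z be an n × r orthonormal basis matrix for the row space of X, with rows $z_j^T$. A rank r matrix X is *regular* if the following hold with suitable constants.

- **(R1)** Its nonzero singular values are $\asymp\sqrt{np/r}$, its row norms are $\asymp\sqrt n$, and its column norms are $\asymp\sqrt p$. The left and right singular vector matrices have squared row norms at most Cr/p and Cr/n.
- **(R2)** $\max X_{ij}^2\le C\log n$, all row and column means of $X_{ij}^4$ are at most C, and $\sum_jX_{ij}^2z_jz_j^T\succeq cI$ for every i.
- **(R3)** $\|X\circ D\|\ge c\|D\|$ for all $D\in\mathcal A$.
- **(R4)** If $\tau<\delta_0\sigma$, then $\sum\omega(X_{ij})\le C\delta np$ and (3) holds.

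We choose $c_1$ so that the row norms in (R1) are at least $4c_1\sqrt n$.

These properties hold with high probability. For a fixed unit vector x, the variables $\sqrt r\,x^Ta_i$ and $\sqrt r\,x^Tb_j$ have bounded densities and sub-Gaussian tails. By (T1), all eigenvalues of $(r/p)\sum a_ia_i^T$ and $(r/n)\sum b_jb_j^T$ lie in [c, C], which gives (R1). The first two parts of (R2) follow from the tails and (T3). The last follows from (T1), applied given $a_i$ to $\min(X_{ij}^2,1)\,rb_jb_j^T$, whose mean is at least cI by the density bound. The same density bound gives $\mathbb E\{\omega(X_{ij})\mid a_i\}\le C\delta$, so Chernoff's inequality gives the first part of (R4).

For (R3), note that with high probability every row has at least 2n/3 entries with $|X_{ij}|\ge c$. Any two rows i, k therefore share n/3 such columns. Since $d_i-d_k=D_{ij}-D_{kj}$, averaging over these columns and over k gives $n\sum_i(d_i-\bar d)^2\le C\|X\circ D\|^2$. Subtracting $X_{ij}(d_i-\bar d)$ from $X\circ D$ and using (R1) then gives $p\sum_j(\bar d+d_j')^2\le C\|X\circ D\|^2$. This proves (R3).

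By (R3) and (4), the map $D\mapsto\Pi(X\circ X\circ D)$ is self-adjoint on $\mathcal A$ with spectrum in [c, C]. It remains to prove (3).

### A.2. An operator on the sphere

Let a, b be independent uniform unit vectors. Put $t=a^Tb$, $\chi=1\{\sqrt r|t|\le\delta\}$, $\mu=\mathbb E\chi\asymp\delta$ and $Q_a=I-aa^T$. Let $\mathcal K$ be the self-adjoint operator on square-integrable vector fields with kernel

$$K(a,b)=(r-1)(\chi/\mu-1)\,(Q_ab)(Q_ba)^T.$$

We claim that, for small $\delta_0$,

$$\|\mathcal K\|_{op}\le0.9.\tag{5}$$

Radial fields are annihilated, so it suffices to consider tangent fields, with $\beta(b)\perp b$.

*Linear fields.* Let $\beta(b)=Q_bMb$ with tr M = 0. Write $b=ta+\sqrt{1-t^2}\,w$, with w uniform on the unit sphere of $a^\perp$. Keeping the terms of $a^T\beta(b)$ that are odd in w, we obtain

$$(r-1)\,\mathbb E\{Q_ab\;a^T\beta(b)\mid a,\chi=1\}=\mathbb E\big[(1-t^2)\,Q_a\{M^T-t^2(M+M^T)\}a\mid a,\chi=1\big].$$

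Also $\mathbb E(b\beta^T)=M^T/r-(M+M^T)/\{r(r+2)\}$. Thus antisymmetric and symmetric M give eigenfields of $\mathcal K$, with respective eigenvalues

$$\frac{r-1}r-\mathbb E(1-t^2\mid\chi=1),\qquad \mathbb E\{(1-t^2)(1-2t^2)\mid\chi=1\}-\frac{r-1}{r+2}.$$

Both have absolute value at most 3/5.

*The orthogonal complement.* This invariant subspace consists of the tangent fields with $\mathbb E(b\beta^T)=0$. Put $F(b)=b\beta(b)^T$, so that $\|F\|_{L^2}=\|\beta\|_{L^2}$. If $\mathcal R$ is the scalar operator with kernel χ/μ − 1, then

$$\mathcal K\beta(a)=(r-1)Q_a\,(\mathcal RF)(a)\,a,\qquad \|\mathcal K\beta\|_{L^2}\le(r-1)\|\mathcal RF\|_{L^2}.$$

By the Funk–Hecke formula (Groemer, 1996), $\mathcal R$ annihilates constants and spherical harmonics of odd degree. In even degree k ≥ 2 it multiplies by $\lambda_k=\mathbb E\{G_k(t)\mid\chi=1\}$. Here $G_k$ is the Gegenbauer polynomial with $G_k(1)=1$, which satisfies

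$$(1-t^2)G_k''-(r-1)tG_k'+k(k+r-2)G_k=0,\qquad |G_k(0)|=\frac{1\cdot3\cdots(k-1)}{(r-1)(r+1)\cdots(r+k-3)}.$$

The function $e=G_k^2+(1-t^2)G_k'^2/\{k(k+r-2)\}$ obeys $e'\le2(r-2)t\,e/(1-t^2)$ for t ≥ 0. Hence $G_k(t)^2\le G_k(0)^2(1-t^2)^{-(r-2)}$, and

$$(r-1)^2\lambda_2^2\le\frac1{1-\delta^2},\qquad (r-1)^2\lambda_k^2\le\frac{9}{(r+1)^2(1-\delta^2)}\quad(k\ge4).\tag{6}$$

The coordinates of β have no part of degree one, so the degree two part of F comes only from their degree three parts. For a homogeneous harmonic cubic f, the degree two part of $bf(b)$ is $\nabla f/(r+4)$, and $\|\nabla f\|_{L^2}^2=3(r+4)\|f\|_{L^2}^2$. Thus degree two carries at most a fraction 3/(r + 4) of $\|F\|^2_{L^2}$. By (6),

$$\frac{\|\mathcal K\beta\|^2_{L^2}}{\|\beta\|^2_{L^2}}\le\frac1{1-\delta^2}\Big\{\frac3{r+4}+\frac{r+1}{r+4}\cdot\frac9{(r+1)^2}\Big\}=\frac{3}{(r+1)(1-\delta^2)}.\tag{7}$$

Since r ≥ 3, this proves (5).

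### A.3. Passage to the sample

Each direction has a law that is a mixture giving weight 1/κ to the uniform law. Condition on the mixture labels, and let I and J index the uniform rows and columns. With high probability, |I| ≥ cp and |J| ≥ cn. Write $\chi_{ij}=\chi(a_i,b_j)$.

Since $\delta n\ge C_0r\log n$, (T1) gives, with high probability, for every i and every $\alpha\perp a_i$,

$$\frac{r-1}{\mu|J|}\sum_{j\in J}\chi_{ij}(\alpha^Tb_j)^2\ge0.98\|\alpha\|^2,\qquad \frac r{\delta n}\sum_{j=1}^n\chi_{ij}(\alpha^Tb_j)^2\le C\|\alpha\|^2.\tag{8}$$

The same holds with rows and columns exchanged.

Let $\mathbf K$ be the block matrix $(|I||J|)^{-1/2}\{K(a_i,b_j)\}_{I\times J}$. We bound its norm by sampling one side at a time.

The map $K_b:\beta\mapsto K(\cdot,b)\beta$, from $\mathbb R^r$ into $L^2$, has squared norm at most Cr/δ, because $(\chi/\mu-1)^2\le\chi/\mu^2+1$. Moreover, $\mathbb EK_bK_b^*=\mathcal K^2$ has norm at most 0.81 and trace at most Cr²/δ. By (T1), the average of $K_{b_j}K_{b_j}^*$ over J has norm at most 0.85 with high probability.

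Now condition on the $b_j$, and let $\mathbf K_i=|J|^{-1/2}\{K(a_i,b_j)\}_{j\in J}$. For i ∈ I, the matrix $\mathbb E\mathbf K_i^T\mathbf K_i$ has the same nonzero spectrum as the average just bounded. By (8) and $\sum b_jb_j^T\preceq C(n/r)I$, all $\|\mathbf K_i\|_{op}^2$ are at most Cr/δ. Applying (T1) to the summands truncated at that level gives $\|\mathbf K\|_{op}^2\le0.9$, and so $\|\mathbf K\|_{op}\le0.95$, with high probability.

Suppose now that $\alpha_i\perp a_i$, $\beta_j\perp b_j$ and $\sum_{j\in J}b_j\beta_j^T=0$. Put $g_{ij}=\alpha_i^Tb_j+a_i^T\beta_j$. In the cross term of $\sum_{I\times J}\chi_{ij}g_{ij}^2/\mu$, the last condition allows χ/μ to be replaced by χ/μ − 1. Therefore

$$\frac{r-1}{\mu|I||J|}\sum_{I\times J}\chi_{ij}g_{ij}^2\ge(0.98-0.95)\Big(\frac1{|I|}\sum_I\|\alpha_i\|^2+\frac1{|J|}\sum_J\|\beta_j\|^2\Big).$$

For i ∉ I, the first part of (8) gives $\|\alpha_i\|^2\le Cr(\delta n)^{-1}\sum_{j\in J}\chi_{ij}\{g_{ij}^2+(a_i^T\beta_j)^2\}$. Sum this over i and use the column version of the second part of (8). Treating j ∉ J likewise, we get

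$$n\sum_i\|\alpha_i\|^2+p\sum_j\|\beta_j\|^2\le\frac{Cr}\delta\sum_{i,j}\chi_{ij}g_{ij}^2.\tag{9}$$

Every $\Delta\in T(X)$ has entries $\sqrt r\,s_it_j(\alpha_i^Tb_j+a_i^T\beta_j)$ for some vectors $\alpha_i,\beta_j$. Replacing these by $\alpha_i+M^Ta_i$ and $\beta_j-Mb_j$ leaves Δ unchanged. Choose M to minimize $\sum_J\|Q_{b_j}(\beta_j-Mb_j)\|^2$. By the normal equations, the tangential parts then satisfy the conditions for (9). The radial parts contribute $X\circ D$ for some $D\in\mathcal A$.

Write accordingly $\Delta=\Delta^\circ+X\circ D$. Using (9), the bound $\chi_{ij}|X_{ij}|\le C\delta$, (R3) and (4), we find

$$\|\Delta^\circ\|\le C\delta^{-1/2}\|\chi\circ\Delta\|+C\sqrt\delta\,\|D\|,\qquad \|D\|\le C\|\Pi(X\circ\Delta)\|+C\|\Delta^\circ\|.$$

For small $\delta_0$, these give $\|\Delta\|\le C\delta^{-1/2}\|\chi\circ\Delta\|+C\|\Pi(X\circ\Delta)\|$. As $\omega(X_{ij})\ge c\chi_{ij}$, this proves (3). ∎

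## Appendix B. Proof of Theorems 1 and 2

### B.1. Preliminaries

Fix a regular X. Put T = T(X), $\bar\sigma=\sigma+\tau$ and $\theta=\bar\sigma\sqrt{r/n}$. The case $\bar\sigma=0$ is trivial.

The entries of U and U ∘ X have $L^k$ norms at most $C_k\bar\sigma\log n$. Truncation at $\bar\sigma n^{1/4}$ therefore changes no entry with high probability, and changes the means by less than $\bar\sigma$ times any power of 1/n. By (R2), (T2), Bernstein's inequality and (T3), with high probability

$$\|U\|_{op}+\|U\circ X\|_{op}\le C\bar\sigma\sqrt p,\qquad m(U\circ X)\le C\bar\sigma\sqrt{\frac{\log n}n},\qquad m(U\circ U)\le C\bar\sigma^2.\tag{10}$$

If X′ has rank r and $P_2$ is the leading right singular projection of M, then $\|X'(I-P_2)\|_{op}\le2\|M-X'\|_{op}$. The same holds on the left. Hence the sines of the angles between the leading singular subspaces of M and X′ are at most

$$2\|M-X'\|_{op}/\sigma_r(X'),\tag{11}$$

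where $\sigma_r$ denotes the rth singular value.

The map N is $C/\sqrt n$-Lipschitz, and $\|N(M)\|_{op}\le\min(\sqrt p,\,C\|M\|_{op}/\sqrt n)$. The nonzero eigenvalues of R are ≍ p/r, and $\|\hat P-P\|\le2\sqrt2\|\hat R-R\|/\lambda_r(R)$ (Yu *et al.*, 2015, Theorem 2). Consequently,

$$L_P\le CL_R\le CrL_X,\qquad\text{and}\qquad L_R\le CL_X\ \text{ if }\ \|\hat X\|_{op}\le C\sqrt{np/r}.\tag{12}$$

Both estimators are rank r truncations of a matrix within $C\bar\sigma\sqrt p$ of W in operator norm. Thus $L_X\le C(\bar\sigma^2+\|U\|_{op}^2/p)$, which has $L^2$ norm at most $C\bar\sigma^2n$. By (12) and Cauchy–Schwarz, an event of probability $Cn^{-10}$ contributes at most $C\bar\sigma^2n^{-3}\le C\nu$ to any of the risks. On the event (10), both estimators satisfy the norm condition in (12).

### B.2. Proof of Theorem 1

The upper bounds follow from B.1. By (12), it suffices to bound $L_P$ from below on the event (10).

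By (11), the leading right singular subspace of W has an orthonormal basis $\tilde Z$ with $\|\tilde Z-Z\|_{op}\le C\theta$ and $\|Z^T\tilde Z-I\|_{op}\le C\theta^2$. With A = XZ, it follows that

$$\|W\tilde Z-A-UZ\|\le C\theta\bar\sigma\sqrt{rp}.$$

The rows $g_i$ of UZ are independent and centred. By (R1), (R2) and (T3), $\operatorname{Cov}(g_i)\succeq c\bar\sigma^2I$ and $\mathbb E\|g_i\|^4\le C\bar\sigma^4r^2$.

Let the ith row of G be the component of $g_i$ orthogonal to the row $A_i$, divided by $\|A_i\|$. Taylor's formula and the Lipschitz bound show that row i of $N(A+UZ)-N(A)-G$ has norm at most $C\|g_i\|^2/n$. So $N(W\tilde Z)-N(A)-G$ has mean square at most $C\theta^2\bar\sigma^2rp/n$ on (10). On the other hand, (I − P)N(A) = 0 and

$$\mathbb E\|(I-P)G\|^2=\sum_i(1-P_{ii})\,\mathbb E\|G_i\|^2\ge c\bar\sigma^2rp/n.$$

The fourth moment bound shows that restriction to (10) changes this negligibly. Finally,

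$$\|(I-P)N(W\tilde Z)\|=\|(\hat P-P)N(W\tilde Z)\|\le C\sqrt{p/r}\,\|\hat P-P\|.$$

Since θ is small, $\mathbb E\{L_P;\text{(10) holds}\}\ge c\bar\sigma^2$. ∎

Theorem 1 gives Theorem 2 when $\tau\ge\delta_0\sigma$. From now on $\tau<\delta_0\sigma$, so that $\tau\le\sigma\delta$, $\theta\le2\sigma\sqrt\delta$ and $\sigma^2\delta\le C\nu_+$.

### B.3. The weights

Consider one entry W = xξ + τε. Put $\ell(x)=\sqrt{x^2+\delta^2}$ and

$$\Lambda=(\xi+\xi^{-1})(1+|\varepsilon|)+|\xi-1|/\sigma.$$

Each moment of Λ is bounded by a constant. We have $\Lambda^{-1}\le\ell(W)/\ell(x)\le\Lambda$, $|W-x|\le\sigma\Lambda\ell(x)$ and $|\omega'|\le2\omega/\ell$.

Let $m_0(x)=\mathbb E\omega(W)$ and $m_1(x)=\mathbb E\{\omega(W)(W-x)\}$. Differentiating under the expectation gives

$$m_0\asymp\omega,\qquad |m_0'|\le C\omega/\ell,\qquad |m_1|\le C\sigma\ell\omega,\qquad |m_1'|\le C\sigma\omega.$$

Since $h(x)=x+m_1/m_0$, we obtain $|h(x)-x|\le C\sigma\ell(x)$ and $|h'-1|\le C\sigma\le1/2$. The Hessian of Φ therefore lies between 1/2 and 2 times the quadratic form

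$$\|\Delta\|_W^2=\sum\omega(W_{ij})\Delta_{ij}^2+\delta\|\Pi(W\circ\Delta)\|^2.$$

By the definition of h, the variables $S_{ij}=\omega(W_{ij})\{W_{ij}-h(X_{ij})\}$ are independent and centred. Their variances are at most $C\sigma^2\delta^2\omega(X_{ij})$. Let $\mathcal P_T$ be the orthogonal projection onto T. By (R1), $\|\mathcal P_T(e_ie_j^T)\|^2\le Cr/n$. Hence (R4) shows that $\Gamma=\|\mathcal P_TS\|+\theta\|S\|$ satisfies

$$\mathbb E\Gamma^2\le C\sigma^2\delta^3rp.\tag{13}$$

Next apply (T1) on T to $\sum\omega(W_{ij})\Delta_{ij}^2+\delta\|\Pi(X\circ\Delta)\|^2$, splitting the deterministic term into n equal parts. The summands have norm at most Cr/n, and by (3) the mean is at least $c\delta\|\Delta\|^2$. By (4) and (10), $\|\Pi(U\circ\Delta)\|\le C\sigma\|\Delta\|$. Since σ is small, with high probability

$$\|\Delta\|_W\ge c\sqrt\delta\|\Delta\|\ \text{ for }\Delta\in T,\qquad \|\Delta\|_W\le C\|\Delta\|\ \text{ for all }\Delta.\tag{14}$$

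### B.4. A rescaled target

The entries of ζ = Y − W ∘ X are independent and centred, with $L^k$ norms at most $C_k\sigma(1+X_{ij}^2)$. Define $D\in\mathcal A$ and X′ by

$$\Pi(X\circ X\circ D)=\Pi\zeta,\qquad X'_{ij}=(1+d_i)X_{ij}(1+d_j').$$

By (R2) and (4), Πζ has covariance at most $C\sigma^2I$, and by (R3) so does D. Furthermore,

$$\|\Pi\zeta\|^2\le\frac1n\sum_i\Big(\sum_j\zeta_{ij}\Big)^2+\frac1p\sum_j\Big(\sum_i\zeta_{ij}\Big)^2,$$

and each of the two outer sums has independent terms. The variables $\sqrt n\,d_i$ and $\sqrt p\,d_j'$ are linear functionals of ζ of bounded norm. Thus (T3) gives, with high probability,

$$\|D\|\le C\sigma\sqrt p,\qquad \max|d_i|\le1/2,\qquad \max|d_j'|\le1/2.$$

On this event X′ has rank r and $|X'_{ij}-X_{ij}|\le2|X_{ij}|(|d_i|+|d_j'|)$. By (4), $\|X'-X\|\le C\sigma\sqrt p$. Hence X and X′ belong to $\mathcal B$ if $C_1$ is large, and $\sigma_r(X')\asymp\sqrt{np/r}$.

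We claim that, with high probability,

$$\sum\omega(W_{ij})(X_{ij}'-X_{ij})^2+\delta\|\Pi(W\circ X'-Y)\|^2\le C\sigma^2\delta^2p.\tag{15}$$

For the first term, use (4) and $\omega(W_{ij})X_{ij}^2\le\delta^2\Lambda_{ij}^2$. The row and column means of $\Lambda_{ij}^2$ are bounded by (T3).

For the second, put $F_{ij}=d_iX_{ij}d_j'$. The definition of D gives

$$\Pi(W\circ X'-Y)=\Pi(U\circ X\circ D)+\Pi(W\circ F).$$

By (R2), $\|F\|^2\le C\|D\|^4\log n/(np)$. With (4) and (10), both terms on the right have squared norm at most $C\sigma^4p\log n/n\le C\sigma^2\delta p$. This proves (15).

### B.5. The iteration

Work on the intersection of the events above, and let $T_k=T(M_k)$. Since $M_k\in\mathcal B$, (11) gives $\|\mathcal P_{T_k}-\mathcal P_T\|_{op}\le C\theta$. As $\theta\le2\sigma\sqrt\delta$ and σ is small, the lower bound in (14) also holds on $T_k$, with a smaller constant.

The gradient of Φ at X′ is

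$$-S+\omega(W)\circ\{h(X')-h(X)\}+\delta\,W\circ\Pi(W\circ X'-Y).$$

By (15) and Cauchy–Schwarz, for $\Delta\in T_k$,

$$|\langle\nabla\Phi(X'),\Delta\rangle|\le C\Gamma\|\Delta\|+C\sigma\delta\sqrt p\,\|\Delta\|_W.$$

Let $X^\perp=X'-\mathcal P_{T_k}X'=(I-P_1)X'(I-P_2)$, where $P_1,P_2$ belong to $M_k$. The Eckart–Young theorem gives $\|(I-P_1)X'\|\le2\|M_k-X'\|$. Together with (11), this gives $\|X^\perp\|\le C\theta\|M_k-X'\|$.

Let $M^+$ minimize Φ on $T_k$, and put $\Delta=M^+-\mathcal P_{T_k}X'$. First-order optimality and the Hessian bounds yield

$$\tfrac12\|\Delta\|_W^2\le-\langle\nabla\Phi(\mathcal P_{T_k}X'),\Delta\rangle\le|\langle\nabla\Phi(X'),\Delta\rangle|+2\|X^\perp\|_W\|\Delta\|_W.$$

Therefore $\|\Delta\|\le C(\Gamma/\delta+\sigma\sqrt{\delta p}+\|X^\perp\|/\sqrt\delta)$. Projection onto the convex set $\mathcal B$ does not increase the distance to X′. Since $\theta/\sqrt\delta$ is small,

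$$\|M_{k+1}-X'\|\le\tfrac12\|M_k-X'\|+C(\Gamma/\delta+\sigma\sqrt{\delta p}).$$

Initially $\|M_0-X'\|\le C\sigma\sqrt{np}$. After $\lceil\log_2n\rceil$ steps, this contributes at most $C\sigma\sqrt{p/n}\le C\sigma\sqrt{\delta p}$. The final truncation at most doubles the distance to X′. By (13), with the expectation restricted to the good event,

$$\mathbb E\|\hat X-X'\|^2\le C\sigma^2\delta rp\le C\nu_+rp.\tag{16}$$

### B.6. The three losses

The bound for $L_X$ follows from (16), $\|X'-X\|^2\le C\sigma^2p$ and B.1.

The Lipschitz argument for (12), combined with (16), bounds the mean of $np^{-2}\|R(\hat X)-R(X')\|^2$ on the good event by $C\nu_+$. It remains to compare R(X′) with R.

The positive row factors $1+d_i$ cancel on standardization. Hence R(X′) = R(M), where

$$M=XZ(I+E)^{1/2}Z^T,\qquad E=\sum_j(2d_j'+d_j'^2)z_jz_j^T.$$

Since $\|M-X\|\le C\sqrt{np/r}\,\|E\|$, the same Lipschitz argument gives

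$$np^{-2}\|R(X')-R\|^2\le Cn\|E\|^2/r^2.$$

The vector d′ is centred with covariance at most $C\sigma^2I/p$. So the linear part of E has mean square at most $C\sigma^2p^{-1}\sum\|z_j\|^4\le C\sigma^2r^2/(np)$. On the good event, the quadratic part has norm at most $C(r/n)\|d'\|^2\le C\sigma^2r/n$. The total contribution to the risk is at most $C\sigma^2/n\le C\nu$.

This proves the bound for $L_R$, and (12) gives the bound for $L_P$. ∎

## Appendix C. Proof of Theorem 3

Assume ν > 0, and put

$$\varrho^2=\frac rn\max\Big(\tau^2,\ \sigma\tau,\ \frac{\sigma^2r}n\Big)\le1.$$

*The prior.* Let $t_j=1$, and draw $b_j$ and $a_i^0$ independently and uniformly from the sphere. Draw $w_i$ uniformly from the ball of radius ϱ in $(a_i^0)^\perp$, and set $s_ia_i=a_i^0+w_i$. By rotation invariance, $a_i$ is uniform and independent of $s_i\in[1,\sqrt2]$. The prior is thus a mixture of distributions satisfying Assumption A.

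Let Ω be the event that $X\in\mathcal X\cap\mathcal X'$ and that $G=\sum b_jb_j^T$ has condition number at most C. It has probability at least 1 − 2/n. Fix a row i, and let $\mathcal F$ be generated by all $b_j$, all $a_k^0$, and all $w_k$ with k ≠ i.

*Information in one entry.* Given $\mathcal F$, we have $X_{ij}=x+\varrho'y$. Here $x=\sqrt r\,b_j^Ta_i^0$, $0\le\varrho'\le\varrho$, and y has a density bounded by $Ce^{-cy^2}$. Let $I_j$ be the mutual information between $w_i$ and $W_{ij}$ at a given value of $\mathcal F$. Revealing $\xi_{ij}$ leaves a Gaussian channel, so $I_j\le C\varrho^2/\tau^2$.

Revealing $\varepsilon_{ij}$ instead leaves the sign of $X_{ij}$ and $\log|X_{ij}|+\sigma\eta_{ij}$. Put $q=\varrho'/|x|$. The sign differs from that of x with probability at most $Ce^{-c/q^2}$, so its entropy is at most $C\min(1,q^2)$.

Also $\mathbb E\log^2|1+qy|\le Cq^2$. Indeed, $\log^2|1+z|\le Cz^2$ when |1 + z| ≥ 1/2. On the remaining interval, the density of z = qy is at most $Cq^{-1}e^{-c/q^2}\le Cq^2$. The Gaussian channel bound on the logarithmic scale, together with σ ≤ 1, now gives

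$$I_j\le C\log(1+q^2/\sigma^2).\tag{17}$$

Combining the two bounds,

$$I_j\le C\min\Big\{\frac{\varrho^2}{\tau^2},\ \log\Big(1+\frac{\varrho^2}{\sigma^2x^2}\Big)\Big\}.\tag{18}$$

Since x has a bounded density, integration gives

$$\mathbb EI_j\le C\min\Big(\frac{\varrho^2}{\tau^2},\ \frac{\varrho^2}{\sigma\tau},\ \frac\varrho\sigma\Big)\le\frac{Cr}n.$$

*Error in one row.* Only row i depends on $w_i$, and its entries are conditionally independent. Hence $I(w_i;W\mid\mathcal F)\le Cr$. Shannon's lower bound (Cover & Thomas, 2006) states that a d-dimensional vector with differential entropy $\mathsf h$, observed with mutual information I, has mean squared estimation error at least $d(2\pi e)^{-1}\exp\{2(\mathsf h-I)/d\}$.

With d = r − 1, every estimator based on W and $\mathcal F$ therefore has $\mathbb E\|\hat w_i-w_i\|^2\ge c\varrho^2$. If it takes values in the ball, its loss is at most 4ϱ². Since n is large,

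$$\mathbb E(\|\hat w_i-w_i\|^2;\Omega)\ge c\varrho^2.\tag{19}$$

*From rows to loadings.* Put $y_k=G^{1/2}a_k/\|G^{1/2}a_k\|$, so that $R_{kl}=y_k^Ty_l$. On Ω, all eigenvalues of $\Sigma=\sum_{k\ne i}y_ky_k^T$ are ≍ p/r. The Sherman–Morrison formula gives

$$P_{ik}=y_k^T\Sigma^{-1}\tilde y\quad(k\ne i),\qquad \tilde y=\frac{y_i}{1+y_i^T\Sigma^{-1}y_i},\qquad \|\tilde y\|\ge\frac12.$$

We can recover $w_i$ from $\tilde y$, because $a_i^0+w_i=G^{-1/2}\tilde y/\{(a_i^0)^TG^{-1/2}\tilde y\}$. This map is Lipschitz on the possible values of $\tilde y$, since G is well conditioned and $a_i^Ta_i^0\ge1/\sqrt2$. Thus, for fixed $\mathcal F$, any two values w, w′ compatible with Ω satisfy

$$\sum_{k\ne i}\{P_{ik}(w)-P_{ik}(w')\}^2=(\tilde y-\tilde y')^T\Sigma^{-1}(\tilde y-\tilde y')\ge c\frac rp\|w-w'\|^2.$$

Given $\hat P$, choose $\hat w_i$ in the closure of the compatible values to fit $(\hat P_{ik})_{k\ne i}$ by least squares, and put $\hat w_i=0$ if there are none. The triangle inequality and (19) show that row i of $\hat P-P$ has mean square at least $cr\varrho^2/p$ on Ω. Summing over i gives

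$$\mathbb E(L_P;\Omega)\ge cn\varrho^2/r\ge c\nu.$$

An estimator of R may be symmetrized without increasing its loss. An estimator of X may have its singular values clipped at $C\sqrt{np/r}$ without increasing its loss on $\mathcal X$. Hence (12) transfers the lower bound cν to $L_R$ and $L_X$.

*The scales.* For σ > 0, use a second prior with uniform directions, $t_j=1$ and $s_i=1+\sigma w_i/\sqrt n$, where the $w_i$ are independent and uniform on [0, 1]. Reveal the directions, the other scales and the additive errors. What remains are n observations of $\log s_i$ with $N(0,\sigma^2)$ errors, whose total mutual information with $w_i$ is at most 1/2.

As for (19), this gives $\mathbb E\{(\hat w_i-w_i)^2;\Omega\}\ge c$ for every estimator with values in [0, 1]. On Ω, changing $w_i$ by u changes row i of X by at least cσ|u| in norm. Least squares decoding and summation over rows give $\mathbb E(\|\hat X-X\|^2;\Omega)\ge c\sigma^2p$.

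Each restricted Bayes risk is at most the supremum of the conditional risk over $\mathcal X'$. Taking the larger of the two bounds for $L_X$ completes the proof. ∎
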